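\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Compositional Reproducing Kernels and the\\ First Non-Vanishing Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compositional data record the proportions of the parts of a whole. Li and Ahn
built polynomial reproducing kernels for such data by averaging zonal spherical
functions over sign changes, and showed that the kernels at $n$ distinct
compositions are linearly independent when the degree $m$ is large enough. We
give short, self-contained proofs of both statements. The key observation is
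that the first non-vanishing moments of a weighted data set are, up to
factorials, the coefficients of a harmonic polynomial, and that testing the
data against this polynomial gives a sum of squares. No projective kernels,
limiting arguments or harmonic decomposition of polynomials are needed. The
proof also yields the explicit condition $m\geq n-1$, which is the best
possible in every dimension.
\end{abstract}

\section{Introduction}

In microbiome studies and in many other fields, an observation consists of the
relative abundances of $d+1$ parts, where $d\geq 1$. It is thus a point of the
closed simplex
\[
\Delta^d=\Big\{v\in\mathbb R^{d+1}\;\Big|\;\sum_{j=1}^{d+1}v_j=1,\
v_j\geq 0\ \text{for all } j\Big\}.
\]
Zeros are common, and log-ratios are undefined where they occur. To treat the
boundary and the interior alike, \citet{la22} viewed $\Delta^d$ as the quotient
of the sphere $\mathbb S^d$ by the group $\Gamma$ of sign changes, and
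constructed a reproducing kernel Hilbert space (RKHS) on this quotient. Their
work was later published as \citet{lya23}. All theorem numbers and comparisons
below refer to the 2022 version only.

\subsection{Methodological Motivation}

The main result on the compositional RKHS has two parts.
\begin{itemize}
\item[(a)] The $\Gamma$-average of a zonal spherical function is
$\Gamma$-invariant in both arguments, and it is the reproducing kernel of the
$\Gamma$-invariant spherical harmonics of that degree
\citep[Theorem 3.12]{la22}.
\item[(b)] The resulting degree $m$ kernels at distinct compositions are
linearly independent for all large $m$ \citep[Theorem 4.1]{la22}.
\end{itemize}
Part (a) supplies the kernels, and part (b) makes it possible to interpolate
data with them.

The technical work lies in (b). Its original proof, given as a sketch, spreads
the data out over the sphere and passes to auxiliary kernels on a projective
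space. It then uses the harmonic decomposition of polynomials to reproduce the
powers $(y\cdot t)^{2m}$, and lets $m$ grow until a matrix becomes diagonally
dominant. The degree obtained in this way depends on the spacing of the
spread-out points. It is unbounded as two observations approach each other, or
as a positive proportion approaches zero.

\subsection{Contributions of the Present Work}

Our main contribution is a direct proof of (b), in which we write down one
polynomial and compute its Laplacian. It applies to every $m\geq n-1$, whatever
the dimension and the spacing of the $n$ points, and this bound is optimal.

We also prove (a) from a single identity, with no preliminary symmetry lemma
and no use of the orthogonal invariance of zonal functions. The saving here is
modest, since the known proofs are already short. Besides that of \citet{la22},
one can use the fact that group averaging projects onto the invariant spherical
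harmonics, as in \citet{mmm21} and \citet{bvb21}. For sign changes, the
invariant harmonics also correspond to orthogonal polynomials on a simplex; see
the survey by \citet{xu17}.

\subsection{Why Moments?}

Statement (b) says that a kernel matrix is strictly positive definite. On
spheres this question was studied by \citet{xc92}, and \citet{rs96} tied it to
polynomial interpolation. That approach is the closest to ours. Applied here,
it would separate the data points by Lagrange products, and then invoke the
harmonic decomposition theorem to show that these products belong to the RKHS.

Moments let us omit the second step. We use a Lagrange product only to see that
some moment of low order is non-zero, so we never need to know that the product
lies in the RKHS. The lowest non-zero moments then provide a test function that
is harmonic as it stands.

This device has classical ancestors. Applying the Laplacian to sums of powers
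$\sum_x(x\cdot t)^{2r}$ is a standard method for spherical designs
\citep{venkov01}. Our sum of squares is a norm for the Fischer inner product,
which underlies the proof of the decomposition theorem in
\citet[Chapter IV]{sw71}. We borrow these ideas, but no result from the works
above is assumed.

\subsection{Structure of the Paper}

\begin{itemize}
\item Section \ref{sec:geo} fixes the spherical model of the compositional
domain.
\item Section \ref{sec:rkhs} defines the kernels and proves (a) as Theorem
\ref{thm:repr}.
\item Section \ref{sec:app} proves (b) as Theorem \ref{thm:indep}. It also
states the optimality of the degree and the representer theorems. These two
complements are proved in Appendix \ref{sec:supp} and are not used for (a)
or (b).
\end{itemize}

\section{Geometry of Compositional Domains}\label{sec:geo}

Let $\mathbb S^d$ be the unit sphere of $\mathbb R^{d+1}$, and let
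$\mathbb S^d_{\geq0}$ be the set of its points with non-negative coordinates.
The map $v\mapsto v/\norm{v}_2$ is a bijection from $\Delta^d$ to
$\mathbb S^d_{\geq0}$, with inverse $x\mapsto x/\norm{x}_1$. Following
\citet{la22}, we always represent a composition by its image in
$\mathbb S^d_{\geq0}$.

Let $\Gamma$ be the group of diagonal $(d+1)\times(d+1)$ matrices with diagonal
entries $\pm1$. Each $\Gamma$-orbit in $\mathbb S^d$ has exactly one point in
$\mathbb S^d_{\geq0}$, found by taking absolute values of the coordinates.
Functions of a composition are therefore the same thing as $\Gamma$-invariant
functions on $\mathbb S^d$.

\section{Reproducing Kernels on Compositional Domains}\label{sec:rkhs}

\subsection{Recollection of Spherical Harmonics}

Let $\mathcal H_i$ be the space of homogeneous polynomials $f$ of degree $i$ in
$t=(t_1,\dots,t_{d+1})$ that satisfy $\nabla^2f=\sum_j\partial_j^2f=0$. We
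regard them as functions on the sphere, with the inner product
$\langle f,g\rangle=\int_{\mathbb S^d}fg$. Scalars are real throughout. The
complex versions of (a) and (b) follow by taking real and imaginary parts.

These spaces are mutually orthogonal. Indeed, the outward normal derivative of
$f\in\mathcal H_i$ on the sphere is $i$ times $f$, so for $g\in\mathcal H_l$
Green's identity gives
\[
(i-l)\langle f,g\rangle=\int_{\norm{t}_2\leq1}(g\nabla^2f-f\nabla^2g)=0 .
\]
Since $\mathcal H_i$ is finite dimensional, for each $x\in\mathbb S^d$ there is
a unique $k_i(x,\cdot)\in\mathcal H_i$ such that
$\langle f,k_i(x,\cdot)\rangle=f(x)$ for all $f\in\mathcal H_i$. This is the
\emph{zonal spherical function}, and we need nothing about it beyond its
definition.

\subsection{The Compositional Kernel}

\begin{definition}[\citealp{la22}]
Let $\mathcal H_i^\Gamma$ be the subspace of $\Gamma$-invariant functions in
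$\mathcal H_i$. The \emph{compositional kernel} is
\[
w_i(x,y)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}k_i(\gamma x,y).
\]
The \emph{degree $m$ compositional RKHS} and its kernel are
\[
V_m=\bigoplus_{i=0}^m\mathcal H_{2i}^\Gamma,
\qquad
\omega_m=\sum_{i=0}^m w_{2i}.
\]
\end{definition}

\begin{theorem}\label{thm:repr}
The kernel $w_i$ is $\Gamma$-invariant in each argument and is the reproducing
kernel of $\mathcal H_i^\Gamma$. Consequently, $\omega_m$ is the reproducing
kernel of $V_m$.
\end{theorem}

\begin{proof}
Invariance in the first argument is built into the definition. Fix $x$ and put
$u=w_i(x,\cdot)\in\mathcal H_i$. By the definition of $k_i$,
\begin{equation}\label{eq:mean}
\langle f,u\rangle=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}f(\gamma x),
\qquad f\in\mathcal H_i .
\end{equation}
A sign change $\sigma\in\Gamma$ is an involution that preserves $\mathcal H_i$
and the surface measure. Replacing $f$ by $f\circ\sigma$ only permutes the
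terms on the right of (\ref{eq:mean}). Hence
$\langle f,u\circ\sigma\rangle=\langle f\circ\sigma,u\rangle=\langle f,u\rangle$
for all $f\in\mathcal H_i$, so $u\circ\sigma=u$ and $u\in\mathcal H_i^\Gamma$.
For $f\in\mathcal H_i^\Gamma$ the right side of (\ref{eq:mean}) is $f(x)$,
which is the reproducing property. The last assertion follows because the
summands of $V_m$ are orthogonal.
\end{proof}

\begin{remark}
Identity (\ref{eq:mean}) is noted by \citet{la22}, who obtain invariance in the
second argument from a separate computation showing that $w_i$ is symmetric.
Here symmetry is a consequence of the theorem, since
$w_i(x,y)=\langle w_i(x,\cdot),w_i(y,\cdot)\rangle$.
\end{remark}

\section{Applications to Compositional Data Sets}\label{sec:app}

\subsection{Linear Independence via Moments}

For a vector $\alpha$ of $d+1$ non-negative integers, write
$|\alpha|=\sum_j\alpha_j$, $t^{2\alpha}=\prod_jt_j^{2\alpha_j}$ and
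$(2\alpha)!=\prod_j(2\alpha_j)!$. Let $e_j$ be the $j$th standard basis vector,
and let $x_{a,j}$ be the $j$th coordinate of a data point $x_a$.

\begin{theorem}\label{thm:indep}
Let $x_1,\dots,x_n\in\mathbb S^d_{\geq0}$ be distinct compositions. For every
$m\geq n-1$, the functions $\omega_m(x_1,\cdot),\dots,\omega_m(x_n,\cdot)$ are
linearly independent in $V_m$.
\end{theorem}

\begin{proof}
Let $c_1,\dots,c_n$ be real numbers, not all zero, say $c_1\neq0$. Define the
moments
\[
\mu_\alpha=\sum_{a=1}^nc_a\,x_a^{2\alpha}.
\]
The points are distinct and non-negative, so for each $a\geq2$ there is an
index $j(a)$ with $x_{a,j(a)}^2\neq x_{1,j(a)}^2$. The product
$p(t)=\prod_{a=2}^n\big(t_{j(a)}^2-x_{a,j(a)}^2\big)$ then satisfies
$\sum_ac_ap(x_a)=c_1p(x_1)\neq0$. Expanding $p$ shows that $\mu_\alpha\neq0$
for some $|\alpha|\leq n-1$.

Let $r\leq n-1$ be the least value of $|\alpha|$ for which $\mu_\alpha\neq0$,
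and set
\[
h(t)=\sum_{|\alpha|=r}\mu_\alpha\,\frac{t^{2\alpha}}{(2\alpha)!}.
\]
This polynomial is harmonic. For $r=0$ it is constant. For $r\geq1$ and
$|\beta|=r-1$, the coefficient of $t^{2\beta}/(2\beta)!$ in $\nabla^2h$ is
\[
\sum_{j=1}^{d+1}\mu_{\beta+e_j}
=\sum_{a=1}^nc_a\,x_a^{2\beta}\norm{x_a}_2^2=\mu_\beta=0,
\]
by the minimality of $r$. Only even powers occur in $h$, and $r\leq m$, so
$h\in\mathcal H_{2r}^\Gamma\subset V_m$. Theorem \ref{thm:repr} now gives
\[
\Big\langle h,\sum_{a=1}^nc_a\,\omega_m(x_a,\cdot)\Big\rangle
=\sum_{a=1}^nc_a\,h(x_a)
=\sum_{|\alpha|=r}\frac{\mu_\alpha^2}{(2\alpha)!}>0 .
\]
Therefore $\sum_ac_a\,\omega_m(x_a,\cdot)\neq0$.
\end{proof}

In particular, the unspecified integer $M$ in Theorem 4.1 of \citet{la22} can
be taken to be $\max\{1,n-2\}$. Compositions with zero coordinates need no
separate treatment.

As an illustration, take the points $(1,0)$, $(1,1)/\sqrt2$ and $(0,1)$ with
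weights $c=(1,-2,1)$. The moments with $|\alpha|\leq1$ vanish, while
$\mu_{(2,0)}=\mu_{(0,2)}=1/2$ and $\mu_{(1,1)}=-1/2$. The proof produces the
familiar harmonic polynomial $h=(t_1^4-6t_1^2t_2^2+t_2^4)/48$, for which
$\sum_ac_ah(x_a)=1/12$.

No smaller degree works for all data sets of size $n$, as the next proposition
shows. It is proved in Section \ref{sec:sharp}.

\begin{proposition}\label{prop:sharp}
If $x_1,\dots,x_n$ lie on one edge of the compositional domain and
$0\leq m\leq n-2$, then the functions $\omega_m(x_a,\cdot)$ are linearly
dependent.
\end{proposition}

\subsection{Representer Theorems with an Explicit Degree}

Theorems 4.2 and 4.3 of \citet{la22} assume that $m$ has been chosen large
enough. That choice can now be made from the sample size alone. The standard
argument is recalled in Section \ref{sec:representer}.

\begin{corollary}\label{cor:representer}
Let $x_1,\dots,x_n$ be distinct compositions and let $y\in\mathbb R^n$. Suppose
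that $m\geq n-1$ or, more generally, that the functions $\omega_m(x_a,\cdot)$
are linearly independent. Put $G=\big(\omega_m(x_a,x_b)\big)_{a,b}$. For each
$\lambda\geq0$ the system $(G+\lambda I)c=y$ has a unique solution, and
$f_\lambda=\sum_ac_a\,\omega_m(x_a,\cdot)$ has the following properties.
\begin{itemize}
\item[(i)] The function $f_0$ is the unique element of least norm among all
$f\in V_m$ with $f(x_a)=y_a$ for every $a$.
\item[(ii)] For $\lambda>0$, the function $f_\lambda$ is the unique minimizer
over $V_m$ of
\[
E(f)=\sum_{a=1}^n\big(f(x_a)-y_a\big)^2+\lambda\norm{f}^2 .
\]
\end{itemize}
\end{corollary}

\section{Discussion}

The proof of linear independence uses two features of the compositional domain,
each of them once. Non-negativity ensures that the squared coordinates separate
points, so some moment with $|\alpha|\leq n-1$ is non-zero. The constraint
$\norm{x}_2=1$ makes the polynomial formed from the lowest such moments
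harmonic.

The bound $n-1$ concerns the worst case, and a particular data set may allow a
lower degree. We have not studied the conditioning of $G$, which does depend on
the spacing of the data. The central limit theorem for density estimation in
\citet{la22} is independent of the RKHS construction and is not treated here.

\appendix

\section{Supplementary Proofs}\label{sec:supp}

\subsection{Proof of Optimality of the Degree in Proposition
\ref{prop:sharp}}\label{sec:sharp}

\begin{proof}
After relabeling coordinates, write $x_a=(\sqrt{s_a},\sqrt{1-s_a},0,\dots,0)$.
By homogeneity, an element of $\mathcal H_{2i}^\Gamma$ is $\Gamma$-invariant on
all of $\mathbb R^{d+1}$, so it contains only even powers of each variable.
Hence for every $f\in V_m$ the function
$s\mapsto f(\sqrt s,\sqrt{1-s},0,\dots,0)$ is a polynomial of degree at most
$m$.

Since $n>m+1$, the $m+1$ equations $\sum_ac_as_a^l=0$, $0\leq l\leq m$, have a
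non-zero solution $c$. The function $g=\sum_ac_a\,\omega_m(x_a,\cdot)\in V_m$
then satisfies $\langle f,g\rangle=\sum_ac_af(x_a)=0$ for all $f\in V_m$. Thus
$g=0$.
\end{proof}

\subsection{Proof of the Representer Theorems in Corollary
\ref{cor:representer}}\label{sec:representer}

\begin{proof}
By Theorem \ref{thm:repr}, $G$ is the Gram matrix of the functions
$\omega_m(x_a,\cdot)$. These are linearly independent, by Theorem
\ref{thm:indep} or by hypothesis, so $G+\lambda I$ is positive definite. For
every $g\in V_m$ we have
\[
\langle f_\lambda,g\rangle=\sum_{a=1}^nc_a\,g(x_a),
\qquad
f_\lambda(x_a)-y_a=-\lambda c_a .
\]
For $\lambda=0$, the second identity says that $f_0$ interpolates the data. Any
other interpolant is $f_0+g$ with $g(x_a)=0$ for all $a$, and the first
identity gives $\norm{f_0+g}^2=\norm{f_0}^2+\norm{g}^2$. This proves (i). For
$\lambda>0$, the two identities cancel the cross terms in $E(f_\lambda+g)$,
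leaving
\[
E(f_\lambda+g)=E(f_\lambda)+\sum_{a=1}^ng(x_a)^2+\lambda\norm{g}^2 .
\]
This proves (ii).
\end{proof}

\end{document}
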